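\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=90pt]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\KL}{{\rm KL}}

\title{The Critical Missing Rate for Model Selection of Discrete Bayesian Networks from Data Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse discrete Bayesian network can be recovered from data missing completely at random as soon as every potential family, a node together with its parents, is observed with positive probability. We ask how often the families must be observed when the data is only missing at random (MAR), the graph is unknown and no record need be complete. For $N$ nodes and any fixed in-degree $d\ge2$, the answer is a probability of
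$$
1-\Theta(N^{-1/2}).
$$
If every set of $d+1$ variables is incomplete with probability below $(2N)^{-1/2}$, whatever the values of the variables, then every network is identifiable and BIC applied to the observed-data likelihood is consistent. Conversely, we construct two nearly singular networks of in-degree two, with no sparse graph in common, whose records have exactly the same distribution under a sequential MAR mechanism that deletes each value with probability $O(N^{-1/2})$. For networks with strictly positive tables, identifiability holds up to a missing rate that does not depend on $N$, but uniform consistency is lost at the same order $N^{-1/2}$.
\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62F12; secondary 62D10, 62H22.

\noindent{\bf Keywords:} Bayesian networks, categorical data, identifiability, missing at random, model selection.

\tableofcontents

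\section{Introduction}

In studies with many variables it is common for each variable to be recorded most of the time and for no record to be complete. Sparse Bayesian networks appear well suited to such data. Their joint distribution is assembled from the marginals of small families, and a small family is usually observed even when the whole record is not.

Balov \cite{balov} made this precise for data missing completely at random (MCAR). His node-average log-likelihood (NAL) scores each family on the records in which it is complete. The amount of missingness is summarized by one number $\beta$, the least probability of observing a candidate family, and any $\beta>0$ is enough to identify the network. Bodewes and Scutari \cite{bodewes} extended this theory to conditional Gaussian networks, again under MCAR.

Less is known when the data is missing at random (MAR) in the sense of Rubin \cite{rubin}. The mechanism can then be dropped from the likelihood, which is the basis of the EM algorithms of \cite{lauritzen,friedman}, but this does not imply that the likelihood singles out the true distribution. The classical guarantee requires every state to appear as a complete record with positive probability \cite{gill}. When missingness is driven by variables that are always observed, the family marginals can be recovered by conditioning on those variables \cite{broeck}. Closest to our subject, Hoang et al.\ \cite{hoang} recover causal normalizing flows from MAR data without complete records, under a positivity condition tied to the families of the causal graph. In model selection the graph is the unknown, and Balov \cite[Section 3.1]{balov} sets MAR aside on the ground that identifiability, in his NAL sense, cannot be assessed without knowing it.

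This suggests a question about the data themselves. {\it How large must $\beta$ be for every sparse network to be identifiable under every MAR mechanism?} If $1-\beta<1/N$, where $N$ is the number of nodes, complete records occur and the classical guarantee applies. Under MCAR, $1-\beta$ may be arbitrarily close to one. We know of no earlier result that locates the answer between these extremes.

We show that the critical value of $1-\beta$ has order $N^{-1/2}$. The sufficient condition, $1-\beta<(2N)^{-1/2}$, does not refer to the true graph, and under it BIC is consistent. The main work is in the converse. We build two networks of in-degree two that are almost mutually singular, and a MAR mechanism that makes them indistinguishable although any given $o(\sqrt N)$ variables are jointly observed with probability $1-o(1)$ in every state. The mechanism is of the most concrete kind: it reveals values one after another, choosing what to reveal from what it has already revealed. Finally, we show that any such example needs zeros in its probability tables.

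Several tools come from computational complexity. The construction uses the hard inputs of the recursive majority function \cite{saks,jayram}, additive sharing of the wires of a circuit \cite{isw}, and Tseitin's encoding of a linear equation by flows on a graph \cite{tseitin}. Its basic three-bit pattern is akin to the examples of MAR mechanisms in \cite{gillrobins}. The result for positive tables adapts the polynomial method of Nisan and Szegedy \cite{nisan}, with the Chebyshev substitution of Anshu, Ben-David and Kundu \cite{anshu}. The scale $N^{-1/2}$ also arises, for a different reason, in Gaussian mean estimation under adversarial corruption of coordinates \cite{liu}.

Section \ref{sec:form} sets up the problem. The main result, Theorem \ref{th:main}, is stated in Section \ref{sec:ident}, and its consequences for model selection in Section \ref{sec:cons}. All proofs are collected in Section \ref{sec:proofs}.

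\section{Problem formulation and motivation}\label{sec:form}

\subsection{Basic definitions}

Let ${\bf X}=(X_i)_{i=1}^N$ take values in a finite product space $\mathcal X$, each variable having at least two states. A directed acyclic graph (DAG) $G$ with parent sets $Pa_i$ is {\it compatible} with a distribution $P$ if
$$
P(x)=\prod_{i=1}^N P(x_i\mid x_{Pa_i}).
$$
The pair $(G,P)$ is then a discrete Bayesian network, and the sets $\{i\}\cup Pa_i$ are its {\it families}. Nothing below changes if $G$ is also required to be minimal, as in \cite{balov}. We write $\mathcal M(G)$ for the compact set of distributions compatible with $G$, $\mathcal G_d$ for the set of DAGs of in-degree at most $d$, and $\mathcal P_d=\bigcup_{G\in\mathcal G_d}\mathcal M(G)$. Total variation distance is denoted by $\TV$.

A {\it mechanism} assigns to each state $x$ a distribution $\mu(\cdot\mid x)$ of the set $M\subseteq\{1,\dots,N\}$ of missing coordinates. It is MAR if $\mu(M\mid x)=\mu(M\mid y)$ whenever $x$ and $y$ agree outside $M$, and MCAR if it does not depend on $x$. We identify a record with the set of its completions,
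$$
B=\{y\in\mathcal X:\ y_i=x_i\text{ for all }i\notin M\},
$$
which we call a {\it cell}. Under MAR the number $\mu(M\mid x)$ depends only on $B$, and we denote it by $\mu(B)$. The distribution of a record is then
$$
P^\mu(B)=P(B)\,\mu(B).
$$

A mechanism is {\it sequential} if it is carried out by a procedure that reads coordinates one at a time, decides what to read next and when to stop from the values already read and its own coin tosses, and declares the unread coordinates missing. This is the randomized monotone missingness of Robins and Gill \cite{robins}. Sequential mechanisms are MAR, since changing unread values does not alter a run.

\begin{deff}\label{def:ident}
A distribution $P\in\mathcal P_d$ is identifiable in $\mathcal P_d$ under a MAR mechanism $\mu$ if $Q^{\mu'}=P^\mu$, with $Q\in\mathcal P_d$ and $\mu'$ any MAR mechanism, implies $Q=P$.
\end{deff}

Thus neither the graph nor the mechanism is assumed to be known.

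\subsection{Observation probabilities}

We measure a mechanism by its observation probability and its missing rate,
\begin{equation}\label{eq:beta}
\beta_d(\mu)=\min_{x\in\mathcal X}\ \min_{|F|\le d+1}\mu(M\cap F=\emptyset\mid x),\qquad
\rho(\mu)=\max_{x\in\mathcal X}\ \max_i\ \mu(i\in M\mid x).
\end{equation}
They satisfy $\rho\le1-\beta_d\le(d+1)\rho$. For an MCAR mechanism with $\beta_d>0$, the first is the quantity $\beta(\mathcal G_d)$ of \cite{balov}. Under MAR the minimum over $x$ cannot be replaced by an average. A mechanism that hides a child whenever its parent is in a rare state deletes very little, yet it conceals one row of the child's table.

\subsection{Relation to the node-average log-likelihood}

In \cite{balov}, identifiability means that the true graph is the minimal maximizer of the population NAL. No value $\beta<1$ guarantees this under MAR. Let $X_1,X_2$ be independent fair bits, let $X_2$ always be observed, and delete $X_1$ with a small probability when $X_2=1$. Among the complete records $X_2$ has entropy below $\log2$, so NAL strictly prefers the false edge $X_1\to X_2$ to the empty graph. The distribution is nevertheless identifiable in the sense of Definition \ref{def:ident}. That definition separates the limits of one score from the limits of the data.

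\section{Identifiability}\label{sec:ident}

\begin{thm}\label{th:main}
\begin{enumerate}
\item[(i)] If $\mu$ is MAR and $\beta_d(\mu)>1-(2N)^{-1/2}$, then every member of $\mathcal P_d$ is identifiable in $\mathcal P_d$ under $\mu$.
\item[(ii)] For every $\epsilon>0$ there is a constant $C$ such that, for each $N\ge C$, there are $P,Q\in\mathcal P_2$ on $N$ three-state variables and a sequential mechanism $\mu$ with the following properties:
\begin{enumerate}
\item[(a)] $\rho(\mu)\le C/\sqrt N$, and no record has more than $C\sqrt N$ missing values;
\item[(b)] $P^\mu=Q^\mu$;
\item[(c)] $\TV(P,Q)\ge1-\epsilon$;
\item[(d)] every DAG compatible with both $P$ and $Q$ has in-degree at least $\sqrt N/C-1$.
\end{enumerate}
\end{enumerate}
\end{thm}

By (c), the ambiguity is not confined to a rare event: a single complete record would tell the two networks apart with high probability. By (d), it concerns the graph and not only the parameters, and adding a few edges does not remove it.

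Let $\delta(N,d)$ be the infimum of $1-\beta_d(\mu)$ over the MAR mechanisms on $N$ three-state variables under which some member of $\mathcal P_d$ is not identifiable. The two parts of the theorem give the following.

\begin{cor}
There is an absolute constant $C$ such that, for $d\ge2$ and $N\ge C$,
$$
\frac1{\sqrt{2N}}\le\delta(N,d)\le\frac{C(d+1)}{\sqrt N}.
$$
The same bounds hold if the infimum is restricted to sequential mechanisms.
\end{cor}

As an illustration, one of the ALARM experiments in \cite{balov} has $N=37$, $d=3$, and one uniformly chosen value deleted from every record. Since $4/37<74^{-1/2}$, part (i) shows that identifiability survives if this deletion is replaced by any MAR mechanism with the same missing rate $\rho=1/37$.

The networks in part (ii) have deterministic nodes. The next result shows that zeros in the tables cannot be avoided.

\begin{thm}\label{th:pos}
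Let $P\in\mathcal P_d$ be strictly positive and let $\mu$ be MAR with
$$
\rho(\mu)<\frac{2}{\pi^2(d+1)^2}.
$$
Then $P$ is identifiable in $\mathcal P_d$ under $\mu$.
\end{thm}

The bound depends neither on $N$, nor on the numbers of states, nor on the smallest table entry. It must decrease with $d$. Indeed, deleting a uniformly chosen one of $d+1$ bits makes independent fair bits indistinguishable from $d$ fair bits and their noisy parity, and this mechanism has $\rho=1/(d+1)$.

\section{Estimation consistency}\label{sec:cons}

Let $D_n=\{B_s\}_{s=1}^n$ be an independent sample of records from $P_0^\mu$, where $P_0\in\mathcal P_d$. For a complexity function $h$ and penalties $\lambda_n>0$, consider the observed-data score
\begin{equation}\label{eq:score}
S(G|D_n)=\max_{P\in\mathcal M(G)}\frac1n\sum_{s=1}^n\log P(B_s)-\lambda_nh(G),
\end{equation}
which does not involve $\mu$. Let $\hat G$ maximize it over $\mathcal G_d$, and let $\hat P$ be the corresponding fitted distribution.

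\begin{thm}\label{th:cons}
\begin{enumerate}
\item[(i)] Suppose that $\mu$ satisfies the hypothesis of Theorem \ref{th:main}(i), or that $P_0$ and $\mu$ satisfy those of Theorem \ref{th:pos}. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\hat P\to_pP_0$. Moreover, with probability tending to one, $\hat G$ is compatible with $P_0$ and minimizes $h$ among the members of $\mathcal G_d$ that are.
\item[(ii)] Let $P,Q,\mu$ be as in Theorem \ref{th:main}(ii). For any $n$ and any estimator whose values are DAGs of in-degree below $\sqrt N/C-1$, there is $P_0\in\{P,Q\}$ for which the estimate is compatible with $P_0$ with probability at most $1/2$.
\item[(iii)] Under the same $\mu$, for any $n$ and any estimator $\tilde P$,
$$
\sup_{P_0}\ \Pr\big(\TV(\tilde P,P_0)\ge1/2-\epsilon\big)\ge1/2,
$$
where the supremum is over the strictly positive members of $\mathcal P_2$.
\end{enumerate}
\end{thm}

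Part (i) covers BIC, for which $\lambda_n=\log(n)/(2n)$ and $h$ is the number of parameters. If $P_0$ is faithful to $G_0\in\mathcal G_d$, the compatible DAGs with fewest parameters are those equivalent to $G_0$ \cite{chickering}, so BIC recovers the equivalence class. Part (iii) shows that positivity does not remove the obstruction at order $N^{-1/2}$. Each positive network can still be learned, but no sample size serves for all of them.

\section{Conclusion}

For data missing at random there is a condition on the observation probability that guarantees identifiability without reference to the true graph. It tolerates order $\sqrt N$ missing values in every record, provided they are spread evenly over the variables, and this order is best possible even for sequential mechanisms and in-degree two.

Three matters are left open. Our construction needs two parents per node, so the critical rate for forests may be larger. For positive tables the critical missing rate lies between $2/(\pi^2(d+1)^2)$ and $1/(d+1)$, and we do not know its order in $d$. Lastly, the positive results are qualitative: they give no bound on the sample size, and no efficient way to maximize \eqref{eq:score}.

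\section{Proofs}\label{sec:proofs}

The first lemma removes the second mechanism from Definition \ref{def:ident}. It is a form of the uniqueness result of \cite{gill}, and we include its short proof.

\begin{lem}\label{lem:cell}
If $\mu,\mu'$ are MAR and $P^\mu=Q^{\mu'}$, then $P(B)=Q(B)$ for every cell with $\mu(B)>0$.
\end{lem}

\begin{proof}
Let $O$ be the common distribution of the records. On its support $P(B)$ and $Q(B)$ are positive; put $t_B=Q(B)/P(B)$. Summing over this support,
$$
\sum O(B)t_B=\sum Q^\mu(B)\le1,\qquad \sum O(B)/t_B=\sum P^{\mu'}(B)\le1.
$$
Since $t+1/t>2$ for positive $t\ne1$, every $t_B$ equals one. Hence $Q^\mu$ agrees with $P^\mu$ on a set of full mass, and so everywhere.
\end{proof}

The next lemma is the starting point for both identifiability results.

\begin{lem}\label{lem:max}
Let $P\ne Q$ belong to $\mathcal P_d$, and let $\mathcal F$ consist of the at most $2N$ families of their two DAGs. Suppose that $\mu,\mu'$ are MAR, $\beta_d(\mu)>0$ and $P^\mu=Q^{\mu'}$. Then $P$ and $Q$ have a common support $\Omega$, and
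\begin{equation}\label{eq:supp}
\Omega=\{x:\ P(X_F=x_F)>0\text{ for all }F\in\mathcal F\}.
\end{equation}
Moreover, there are a function $f(x)=\sum_{F\in\mathcal F}f_F(x_F)$ on $\Omega$ and a state $x^*\in\Omega$ such that
\begin{enumerate}
\item[(1)] $f(x^*)=\max_\Omega|f|>0$;
\item[(2)] whenever $\mu(M\mid x^*)>0$, some $y\in\Omega$ agrees with $x^*$ outside $M$ and has $f(y)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
If $Q(x)=0$, the first vanishing factor in a topological order gives a family $F$ with $Q(X_F=x_F)=0$. As $\beta_d>0$, some cell $B\ni x$ with $\mu(B)>0$ has $F$ observed. Then $Q(B)=0$, and Lemma \ref{lem:cell} gives $P(x)=0$. The same argument applies with $P$ and $Q$ exchanged, and its first step also proves \eqref{eq:supp}.

Take $f=\pm\log(P/Q)$, with the sign chosen so that (1) holds at some $x^*$. The two factorizations give $f$ the stated form. On a cell $B\ni x^*$ with $\mu(B)>0$ the values of $P-Q$ sum to zero, and the value at $x^*$ is not zero. So $P-Q$ has the opposite sign at some $y\in B$, which gives (2).
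\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}(i)}]
Suppose that identifiability fails, and take $f$ and $x^*$ from Lemma \ref{lem:max}. Draw $M$ and $M'$ independently from $\mu(\cdot\mid x^*)$. The probability that some $F\in\mathcal F$ meets both is at most $2N(1-\beta_d)^2<1$. Fix an outcome for which no family does. Every node lies in a family, so $M$ and $M'$ are disjoint.

Let $y$ and $y'$ be the states given by (2) for $M$ and $M'$. Let $z$ equal $y$ on $M$, $y'$ on $M'$, and $x^*$ elsewhere. For each $F\in\mathcal F$, the pair $(z_F,x^*_F)$ is either $(y_F,y'_F)$ or $(y'_F,y_F)$. Therefore $z\in\Omega$ by \eqref{eq:supp}, and
$$
f(z)=f(y)+f(y')-f(x^*)<-f(x^*),
$$
which contradicts (1).
\end{proof}

The construction uses a standard fact about flows with values in the three-element field $\F$.

\begin{lem}\label{lem:flow}
Consider a connected graph with $V$ vertices and $E$ oriented edges, and prescribe a net outflow in $\F$ at each vertex. A flow with these net outflows exists if and only if they sum to zero, and then there are exactly $3^{E-V+1}$ such flows.
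\end{lem}

\begin{proof}
Each edge contributes zero to the sum of the net outflows, so the condition is necessary. Fix a rooted spanning tree and give arbitrary values to the other $E-V+1$ edges. Working from the leaves, the equation at each non-root vertex determines the tree edge leading from it towards the root. The equation at the root then holds precisely when the prescribed sum is zero.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}(ii)}]
{\it We begin with an outline. Two sampling programs label a pair of ternary trees of height $H$, and their outputs differ only in the distribution of the root labels. In each tree the root label can be changed at will by relabelling any one of $2^H$ paths, so hiding such paths hides the difference. Vertices near the roots would be hidden too often. We therefore split each value into additive shares, of which only one needs to be hidden, and we carry out the arithmetic on square grids, of which only a few rows and columns need to be hidden. The result has $O(4^H)$ variables, each missing with probability $O(2^{-H})$.}

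Fix $r\ge1$ such that $K=3^r$ satisfies $(1-1/K)^2\ge1-\epsilon$, and put $A=\F^r$. In this proof, ``bounded'' and $O(\cdot)$ refer to constants that depend only on $r$.

\medskip\noindent{\bf Step 1. Labelled trees.}
Consider a complete ternary tree of height $H\ge1$, with $I=(3^H-1)/2$ internal vertices. The children of $v$ are written $v[e]$, $e\in\F$. A {\it label} is a pair $(b,a)\in\{0,1\}\times A$ with $a=0$ if $b=0$. We call $b$ the activity, and say that a vertex is {\it active} if $b=1$. A labelling $(b_v,a_v)$ is {\it admissible} if every internal vertex $v$ has exactly $1+b_v$ active children and
\begin{equation}\label{eq:up}
a_v=b_v\,(a_{v[0]}+a_{v[1]}+a_{v[2]}).
\end{equation}

Fix a sign $\sigma=\pm1$. If one or two children of $v$ are active, there is exactly one index $e=e_v^\sigma$ such that $v[e+\sigma]$ is active and $v[e-\sigma]$ is not. Consequently, given the label $(b,a)$ of $v$, the admissible labels of its children correspond bijectively to the pairs $(e,c)\in\F\times A$ through
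\begin{equation}\label{eq:down}
v[e]\mapsto\big(b,\ b(a-c)\big),\qquad v[e+\sigma]\mapsto(1,c),\qquad v[e-\sigma]\mapsto(0,0).
\end{equation}
We write $(e_v^+,c_v)$ for the pair belonging to $\sigma=+1$. It follows that each root label extends to exactly $(3K)^I$ admissible labellings. We use two ways of sampling them.

The {\it downward procedure} starts from a root label, draws every $(e_v^+,c_v)$ uniformly, and applies \eqref{eq:down}. Its output is uniform among the admissible labellings with that root label.

The {\it upward procedure} starts from a root activity $b$ alone. It draws every $e_v^+$ uniformly, which determines all activities by \eqref{eq:down}. It then draws $a_v$ uniformly from $A$ at each active leaf, and computes the remaining $a_v$ by \eqref{eq:up}. The number of active leaves is always $I+b$. Hence the output is uniform among the admissible labellings with root activity $b$. In particular, if $b=1$ the value $a$ at the root is uniform on $A$.

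Now take two such trees, with roots $o_1$ and $o_2$, and put
$$
U=\{(u_1,u_2)\in A^2:\ u_1=0\text{ or }u_2=0\}.
$$
Let $\Lambda$ be the set of pairs of admissible labellings whose root labels are
\begin{equation}\label{eq:roots}
o_1\mapsto(1_{\{u_2=0\}},u_1),\qquad o_2\mapsto(1_{\{u_1=0\}},u_2)
\end{equation}
for some $u\in U$, the {\it root value}. Define a distribution $p$ on $\Lambda$ as follows. Draw $u_2$ uniformly from $A$. Run the upward procedure on the first tree with root activity $1_{\{u_2=0\}}$, which produces $u_1$. Then run the downward procedure on the second tree from its label in \eqref{eq:roots}. Define $q$ by exchanging the roles of the trees.

Both distributions have support $\Lambda$ and are uniform given $u$. The root value has probabilities
$$
p(u)=\begin{cases}K^{-1},&u_2\ne0,\\K^{-2},&u_2=0,\end{cases}\qquad
q(u)=\begin{cases}K^{-1},&u_1\ne0,\\K^{-2},&u_1=0.\end{cases}
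$$
Thus $p/q$ takes the values $K$, $1$ and $1/K$, the last one when $u_1\ne0$, and
\begin{equation}\label{eq:tv}
\TV(p,q)=(K-1)(K^{-1}-K^{-2})=(1-1/K)^2.
\end{equation}

\medskip\noindent{\bf Step 2. Two programs on the same wires.}
We write the samplers of $p$ and $q$ as programs in which $\F$-valued registers, called {\it wires}, are each assigned once. The {\it primary} wires are $b_v$ and the coordinates of $a_v$, and, for internal $v$, also $e_v^+$, $e_v^-$ and the coordinates of $c_v$. Each program computes any primary wires that its procedures have not already assigned. There are three kinds of instruction:
\begin{enumerate}
\item[(I1)] draw a wire uniformly from $\F$;
\item[(I2)] at a leaf $v$, draw a coordinate of $a_v$ uniformly if $b_v=1$, and set it to $0$ otherwise;
\item[(I3)] apply a {\it gate} $w=\phi(w',w'')$, where $w',w''$ are earlier wires and $\phi$ is a polynomial of degree at most two.
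\end{enumerate}
Every function $\F^k\to\F$ is a polynomial. So the computations at an internal vertex take a bounded number of gates, whose intermediate results we keep in new {\it auxiliary} wires. The computation of a root's activity in \eqref{eq:roots} counts as a computation at that root. A vertex {\it owns} its primary wires, and the gates and auxiliary wires of the computations at it.

Append to each program those gates of the other program that assign auxiliary wires. Both programs now assign the same wires, and the value of each wire is a function on $\Lambda$. All gate equations of both programs hold throughout $\Lambda$, because $\Lambda$ is the support of both $p$ and $q$. We also have the following.
\begin{itemize}
\item Each vertex owns a bounded number of wires and gates, and each wire occurs in a bounded number of gates.
\item A gate owned at depth $t$ involves only wires owned at depth $t$ or $t+1$.
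\item A wire owned by a non-root vertex depends only on the labels of that vertex and its children.
\end{itemize}

\medskip\noindent{\bf Step 3. The networks.}
Replace each wire owned at depth $t$ by $2^{H-t}$ variables, its {\it shares}, whose sum in $\F$ is the value of the wire. Wires owned by leaves have one share.

For each gate, list the shares of its wires as $y_1,\dots,y_m$, with $y_m$ a share of the output. If the gate is owned at depth $t$, then $2\le m\le3\cdot2^{H-t}$. Because $\phi$ has degree at most two, the equation $w-\phi(w',w'')=0$ can be written as
\begin{equation}\label{eq:gate}
\sum_{j,k=1}^m\phi_{jk}(y_j,y_k)=0,
\end{equation}
where $\phi_{mm}=y_m$ and no other term depends on $y_m$. Attach to the gate an $m\times m$ grid graph with oriented edges, and place a new $\F$-valued variable on each edge. The {\it grid equations} require the net outflow at each vertex $(j,k)$ to be $\phi_{jk}(y_j,y_k)$.

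A {\it lift} of $\omega\in\Lambda$ is an assignment of all shares and edge variables in which the shares add up to the wire values of $\omega$ and all grid equations hold. By \eqref{eq:gate} and Lemma \ref{lem:flow}, all elements of $\Lambda$ have the same positive number of lifts. Let $P$ be the distribution of a uniform lift of $\omega\sim p$, and define $Q$ from $q$ in the same way. A lift determines $\omega$, so (c) follows from \eqref{eq:tv}.

To see that $P$ is a sparse network, follow the program for $p$. For (I1), draw all shares of the wire uniformly. An instruction (I2) is a node with one parent. For (I3), draw uniformly all shares of the output except $y_m$, and all grid edges outside a fixed spanning tree rooted at $(m,m)$. Solve for the tree edges as in Lemma \ref{lem:flow}. Each is a function of at most three other edges and two shares different from $y_m$. Finally, obtain $y_m$ from the equation at $(m,m)$. The grid equations imply \eqref{eq:gate}, so the output wire has the correct value. When the program ends, fill in the grids of the gates that it has not used, in the same way. There all shares are already assigned, and the equation at $(m,m)$ holds automatically.

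This procedure produces each lift of $\omega$ with probability $p(\omega)$ times a constant. It therefore samples $P$ along a DAG of in-degree at most five. The same applies to $Q$.

In either DAG, a node with more than two parents is a deterministic function of them. Compute this function by a bounded number of operations with two arguments, and keep the intermediate results as further variables, called {\it relays}. The {\it inputs} of a relay are the at most five parents in question. Relays needed for one network are added at the end of the other, using the same operations, and from now on lifts include the relays. Then $P,Q\in\mathcal P_2$, and the number of variables is
\begin{equation}\label{eq:size}
O\Big(\sum_{t=0}^H3^t\,4^{H-t}\Big)\le C_0\,4^H,
\end{equation}
with $C_0$ depending only on $r$. Given $N\ge4C_0$, take the largest $H$ with $C_04^H\le N$. Add independent uniform variables, which will never be deleted, to bring the total to $N$. Then $\sqrt{N/(4C_0)}<2^H\le\sqrt{N/C_0}$.

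\medskip\noindent{\bf Step 4. The mechanism.}
We define $\mu$ on every $x\in\F^N$, whether or not it is a lift. To read a wire means to read all its shares and add them.

In each tree, start a walk at the root. At an internal vertex $v$, toss a fair sign $\sigma_v$ and read the wire $e_v^{\sigma_v}$, obtaining a value $e$. Then read the activity wires of $v[e+\sigma_v]$ and $v[e-\sigma_v]$. If their values are $1$ and $0$ respectively, move to $v[e]$. Otherwise abort and read the entire record.

Suppose that both walks reach leaves. Call a wire {\it free} if it is owned by a visited vertex and has not been read. Choose one share of each free wire uniformly at random. The missing set $M$ consists of
\begin{itemize}
\item the chosen shares;
\item in every grid, the edges along row $j$ and along column $j$, for each $j$ such that $y_j$ is chosen;
\item the relays that have an input among these variables.
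\end{itemize}
Read all other variables. No member of $M$ was read during the walks, so $\mu$ is sequential.

Fix $x$. A move from $v$ to a given child is permitted for at most one sign, because the two signs require opposite activities of its siblings. A given vertex of depth $t$ is therefore visited with probability at most $2^{-t}$, and a given share is chosen with probability at most $2^{-t}2^{-(H-t)}=2^{-H}$. A grid edge lies along just one row or column, so the same bound holds for it. Allowing for the relays,
\begin{equation}\label{eq:rho}
\rho(\mu)\le5\cdot2^{-H}.
\end{equation}
At each depth $t$ there is a bounded number of free wires, and each accounts for $O(2^{H-t})$ deleted variables. Hence $|M|=O(2^H)$ always. This proves (a).

\medskip\noindent{\bf Step 5. Equality of the record distributions.}
Let $B$ be a cell with $\mu(B)>0$. If it contains no lift, then $P(B)=Q(B)=0$. Otherwise it contains a lift $x$ of some $\omega\in\Lambda$. By the MAR property, $B$ results from a run of the mechanism on $x$. Fix such a run; on a lift it does not abort. We claim that
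\begin{equation}\label{eq:claim}
\text{$B$ contains the same number of lifts with root value $u$ for every $u\in U$.}
\end{equation}

Given $u$, keep the labels of $\omega$ at all unvisited vertices and label the roots by \eqref{eq:roots}. Relabel the two paths from the top by \eqref{eq:down}, using at each $v$ the sign $\sigma_v$ and the pair $(e,c)$ that $\omega$ has for this sign. This leaves the two unvisited children of $v$ unchanged, and so yields an element $\omega^u\in\Lambda$. The labels of those two children determine $(e,c)$. Hence $\omega^u$ is the only element of $\Lambda$ that has root value $u$ and agrees with $\omega$ at the unvisited vertices. No share owned by an unvisited vertex is deleted, so every lift in $B$ is a lift of some $\omega^u$.

We count the lifts of $\omega^u$ in $B$. A wire that is not free has the same value in $\omega^u$ as in $\omega$. For the wires $e_v^{\sigma_v}$ on the paths this holds by construction. For a wire owned by an unvisited vertex it holds because that vertex is not a root and its children are also unvisited. A free wire has exactly one deleted share, and its value in $\omega^u$ determines this share. So there is exactly one valid way to complete the shares.

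Consider next a grid, and let $J$ index its deleted shares. If $J$ is empty, none of its edges is deleted and its equations remain true. Otherwise the rows and columns indexed by $J$ form a connected subgraph, whose edges are exactly the deleted ones. This subgraph contains every vertex $(j,k)$ at which $\phi_{jk}(y_j,y_k)$ can have changed from its value in $x$. The changes sum to zero, since \eqref{eq:gate} holds for both $\omega$ and $\omega^u$. Apply Lemma \ref{lem:flow} on the subgraph to the difference between the new flow and the old one. The number of valid completions of the deleted edges is positive and depends only on the subgraph, not on $u$.

Finally, the deleted relays are determined by their inputs, and the other relays have unchanged inputs. This proves \eqref{eq:claim}.

Under both $P$ and $Q$, the conditional distribution given $u$ is uniform on a set of lifts whose size does not depend on $u$. By \eqref{eq:claim}, the conditional probability of $B$ is one and the same number for all $u$ and for both distributions. Therefore $P(B)=Q(B)$, which proves (b).

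\medskip\noindent{\bf Step 6. There is no common sparse DAG.}
Suppose that a DAG of in-degree $k$ is compatible with both $P$ and $Q$, and that $(k+1)\rho(\mu)<1$. Number the nodes in a topological order. On the common support,
$$
\frac{P(x)}{Q(x)}=\prod_{i=1}^N\ell_i(x),\qquad \ell_i(x)=\frac{P(x_i\mid x_{Pa_i})}{Q(x_i\mid x_{Pa_i})}.
$$
Let $i$ be the last node for which $\ell_i$ is not identically one, and let $F$ be its family. For some parent state, the two conditional distributions of $X_i$ differ, and they have the same support. So there are a lift $x$ with $\ell_i(x)>1$ and a value $x_i'$, possible for the same parent state, at which the ratio is below one.

Let $y$ be any lift with $y_F=x_F$. The initial segment $(y_1,\dots,y_{i-1},x_i')$ has positive probability and so extends to a lift $y'$. The factors before $i$ are the same for $y$ and $y'$, and those after $i$ equal one. Hence
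$$
P(y)/Q(y)>P(y')/Q(y')\ge1/K.
$$
On the other hand, $|F|\rho(\mu)<1$, so some run of the mechanism on $x$ leaves $F$ observed. By \eqref{eq:claim}, its cell contains a lift $y$ with $u_1\ne0$. This lift has $y_F=x_F$ and $P(y)/Q(y)=1/K$, a contradiction. Thus $k+1\ge2^H/5$ by \eqref{eq:rho}, which proves (d).
\end{proof}

The next proof uses Markov's inequality for polynomials: if $\gamma$ has degree at most $k$, then $\max_{[0,1]}|\gamma'|\le2k^2\max_{[0,1]}|\gamma|$.

\begin{proof}[{\bf Proof of Theorem \ref{th:pos}}]
Put $D=d+1$ and fix $\rho'$ with $\rho(\mu)<\rho'<2/(\pi^2D^2)$. Note that $\beta_d\ge1-D\rho>0$. Suppose that $P$ is not identifiable, and take $f$ and $x^*$ from Lemma \ref{lem:max}. Now $\Omega=\mathcal X$. Rescale $f$ so that $f(x^*)=1$.

For an integer $L\ge1$ put
$$
s_L=\frac1{\sin^2(\pi/(2L))}\ge\frac{4L^2}{\pi^2},\qquad R=\lfloor s_L/\rho'\rfloor .
$$
If $L$ is large, the law of large numbers provides sets $M_1,\dots,M_R$, each of positive probability under $\mu(\cdot\mid x^*)$, such that every node lies in at most $\rho'R\le s_L$ of them. Let $y^1,\dots,y^R$ be the corresponding states with $f(y^j)<0$.

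With $T_L$ the Chebyshev polynomial of degree $L$, define
$$
\psi(s)=\tfrac12\big(1-T_L(1-2s/s_L)\big).
$$
Then $\psi(0)=0$ and $0\le\psi\le1$ on $[0,s_L]$. Also $\psi(1)=1$, because $1-2/s_L=\cos(\pi/L)$. The quotient $\psi(s)/s$ is a polynomial of degree $L-1$. For $\xi\in\{0,1\}^R$ let $m_i=\sum_{j:\,i\in M_j}\xi_j$, and put
$$
\nu_i^\xi=\big(1-\psi(m_i)\big)\,\delta_{x_i^*}+\frac{\psi(m_i)}{m_i}\sum_{j:\,i\in M_j}\xi_j\,\delta_{y_i^j},
$$
where $\delta$ denotes a point mass. Since $0\le m_i\le s_L$, this is a probability distribution on the states of $X_i$. Its entries are polynomials in $\xi$ of degree at most $L$.

Let $g(\xi)$ be the expectation of $f$ under the product of the $\nu_i^\xi$. Each term of $f$ involves at most $D$ variables, so $g$ has degree at most $DL$. Since $|f|\le1$ on all of $\mathcal X$, we have $|g|\le1$ on $\{0,1\}^R$. At $\xi=0$ the product measure is concentrated at $x^*$, and at the $j$-th unit vector it is concentrated at $y^j$.

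Let $\gamma(t)$ be the expectation of $g(\xi)$ when the $\xi_j$ are independent Bernoulli variables with mean $t$. This is a polynomial of degree at most $DL$, bounded in absolute value by one on $[0,1]$, and
$$
\gamma'(0)=\sum_{j=1}^R\big(f(y^j)-f(x^*)\big)<-R.
$$
Markov's inequality gives $R\le2D^2L^2$. Dividing by $L^2$ and letting $L\to\infty$, we obtain $4/(\pi^2\rho')\le2D^2$, contrary to the choice of $\rho'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:cons}}]
{\bf Part (i).} Let $\hat O$ be the empirical distribution of the records, and let $\KL$ denote the Kullback--Leibler divergence. For every $P$,
$$
\frac1n\sum_{s=1}^n\log P(B_s)=-\KL(\hat O\,\|\,P^\mu)+\sum_B\hat O(B)\log\frac{\hat O(B)}{\mu(B)},
$$
and the last sum does not depend on $P$. Thus $\hat G$ minimizes $\Delta_n(G)+\lambda_nh(G)$, where
$$
\Delta_n(G)=\min_{P\in\mathcal M(G)}\KL(\hat O\,\|\,P^\mu)\ge0.
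$$
If $G$ is compatible with $P_0$, then $\Delta_n(G)\le\KL(\hat O\,\|\,P_0^\mu)=O_p(n^{-1})$, because this divergence is bounded by the chi-square divergence, whose expectation is $O(n^{-1})$. If $G\in\mathcal G_d$ is not compatible with $P_0$, identifiability implies that the compact set $\{P^\mu:P\in\mathcal M(G)\}$ does not contain $P_0^\mu$. By Pinsker's inequality, $\Delta_n(G)$ then exceeds a positive constant with probability tending to one.

The set $\mathcal G_d$ is finite. Hence $\lambda_n\to0$ excludes the incompatible DAGs, and $n\lambda_n\to\infty$ excludes the compatible ones that do not minimize $h$. It also follows that $\Delta_n(\hat G)\to_p0$, so $\hat P^\mu\to_pP_0^\mu$. Compactness of $\mathcal P_d$ and identifiability give $\hat P\to_pP_0$.

\medskip\noindent{\bf Part (ii).} By (b), the estimator has the same distribution under $P$ and $Q$. By (d), none of its values is compatible with both.

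\medskip\noindent{\bf Part (iii).} Mix every row of every table of $P$ and $Q$ with the uniform distribution, giving the latter weight $\eta$. The resulting $P_\eta,Q_\eta\in\mathcal P_2$ are strictly positive and converge to $P,Q$ as $\eta\to0$. For small $\eta$ their distance exceeds $1-2\epsilon$ by (c), so no estimate is at distance less than $1/2-\epsilon$ from both. For fixed $n$, the total variation distance between the two distributions of $D_n$ tends to zero with $\eta$, by (b). The sum of the two error probabilities therefore has lower limit at least one, and the claim follows.
\end{proof}

\end{document}
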